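# Optimal constants for the metric subregularity of the convex subdifferential in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragón Artacho and Geoffroy showed that if the subdifferential of a proper lower semicontinuous convex function on a Banach space $X$ is metrically subregular with constant $\kappa$, then the function grows quadratically with any constant below $1/(4\kappa)$. It is known that $1/(2\kappa)$ can be reached on a small enough neighborhood. We prove that, on the ball where subregularity is assumed, the best constant is exactly $1/(2k(X)\kappa)$, where $\dim X\ge2$ and $k(X)$ is the Lipschitz constant of the radial projection. Thus $1/(4\kappa)$ is optimal on that ball if and only if $X$ is not uniformly non-square. For each smaller concentric ball we compute the best constant valid in all Banach spaces. Finally, we show that under subregularity the proximal point algorithm with fixed parameter $\lambda$ converges locally with a linear rate $\rho$ given by $\rho^3+(1+2/(\lambda\kappa))\rho=2$. This is the exact worst-case rate in $X$ for all $\lambda$ if and only if $X$ is not superreflexive.

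**Keywords:** Subdifferential, metric subregularity, quadratic growth, radial projection, proximal point algorithm, superreflexivity

**AMS Subject Classification:** 49J52, 49J53, 46B20, 90C25.

## 1 Introduction and preliminaries

In [3], Aragón Artacho and Geoffroy extended from Hilbert spaces [2] to Banach spaces the equivalence between metric subregularity of a convex subdifferential and quadratic growth. Their proof turns subregularity with constant $\kappa$ on a ball of radius $a$ into growth with any constant below $1/(4\kappa)$ on the ball of radius $2a/3$. They suggested in [3, Rem. 2.2] that this bound might be improved, and they named the linear convergence of the proximal point algorithm among their main motivations.

Subsequently, Drusvyatskiy, Mordukhovich and Nghia [8] obtained every constant below $1/(2\kappa)$ on a suitable neighborhood, for the limiting subdifferential in Asplund spaces. See Wang and Song [19] for the attainment of this bound, and Azé and Corvellec [4] for local estimates in complete metric spaces. In a Hilbert space one can argue along subgradient curves, as in [6]. These curves never leave a ball centered at a minimizer, so no loss of radius occurs.

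We show that in Banach spaces the loss of radius is real, and we measure it. On the original ball, the best growth constant is determined by a classical parameter of the norm, and it equals the constant of [3] in spaces such as $\ell^1$ and $c_0$. The constant $1/(2\kappa)$ is valid in all Banach spaces exactly up to half the radius. We also find the best local linear rate of the proximal point algorithm that subregularity guarantees in all Banach spaces, and we identify the spaces in which it is optimal for every value of the parameter. To our knowledge these questions have not been treated before.

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions on $X$. We write $\mathbb B_a(x)$ for a closed ball, $\mathbb B$ for the closed unit ball, $t_+=\max\{t,0\}$, and $J=\partial(\frac12\|\cdot\|^2)$ for the duality mapping. A *norming pair* is a pair $(u,u^*)\in X\times X^*$ with $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$.

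**Definition 1.1.** Let $f\in\Gamma(X)$, $\bar y^*\in\partial f(\bar x)$ and $S=(\partial f)^{-1}(\bar y^*)$. The mapping $\partial f$ is *metrically subregular* at $\bar x$ for $\bar y^*$ with constant $\kappa>0$ if, for some $a>0$,
$$d(x,S)\le\kappa\, d(\bar y^*,\partial f(x))\quad\text{for all }x\in\mathbb B_a(\bar x).\tag{1.1}$$
It is *strongly subregular* if, in addition, $\bar x$ is isolated in $S$.

**Definition 1.2.** For $0<r\le1$, let $c_X(r)$ be the largest $c$ such that, for all $f,\bar x,\bar y^*,\kappa,a$, condition (1.1) implies
$$f(x)\ge f(\bar x)+\langle\bar y^*,x-\bar x\rangle+\frac c\kappa\,d^2(x,S)\quad\text{for all }x\in\mathbb B_{ra}(\bar x).$$

The proof in [3] gives $c_X(2/3)\ge1/4$, and the function $\frac12\|\cdot\|^2$ shows that $c_X(r)\le1/2$. Replacing $f$ by $z\mapsto\kappa a^{-2}[f(\bar x+az)-f(\bar x)-a\langle\bar y^*,z\rangle]$, we may compute $c_X(r)$ under the normalization
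$$\bar x=0,\qquad\bar y^*=0,\qquad f(0)=0,\qquad\kappa=a=1.\tag{1.2}$$
Then $f\ge0$ and $S=\{f=0\}$.

The *radial constant* of $X$ is
$$k(X)=\sup\{\|z-\langle u^*,z\rangle u\| : z\in\mathbb B,\ (u,u^*)\text{ a norming pair}\}\in[1,2].$$
By a formula of Thele [18], it is the Lipschitz constant of the radial projection $x\mapsto x/\max\{1,\|x\|\}$.

Our main tool is the following consequence of Ekeland's variational principle [9], on which the arguments of [3, 4, 8] also rest.

**Lemma 1.3.** *Let $F\in\Gamma(X)$, $x\in\operatorname{dom}F$ and $m(s)=\inf\{F(z):\|z-x\|\le s\}$. Then $m$ is finite, convex and nonincreasing on $[0,\infty)$. If $m$ is differentiable at $s>0$ and $\beta=-m'(s)$, there are $z_i\in X$ and $z_i^*\in\partial F(z_i)$ such that*
$$\limsup\|z_i-x\|\le s,\qquad\limsup\|z_i^*\|\le\beta,$$
$$\limsup\langle z_i^*,z_i\rangle\le\beta(\|x\|-s),\qquad\liminf F(z_i)\ge m(s).$$

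*Proof.* The first assertion is immediate, since $F$ has a continuous affine minorant. By convexity of $m$,
$$F(z)+\beta\|z-x\|\ge m(s)+\beta s\quad\text{for all }z\in X.$$
Choose $u_i\in\mathbb B_s(x)$ with $F(u_i)\le m(s)+i^{-2}$. Then $u_i$ minimizes $F+\beta\|\cdot-x\|$ up to $i^{-2}$, and $\beta\|u_i-x\|\ge\beta s-i^{-2}$.

Ekeland's principle and the sum rule give $z_i\in\mathbb B_{1/i}(u_i)$, $z_i^*\in\partial F(z_i)$ and $e_i^*\in X^*$ with
$$\|e_i^*\|\le1,\qquad\langle e_i^*,x-z_i\rangle=\|x-z_i\|,\qquad\|z_i^*-\beta e_i^*\|\le1/i.$$
The first two estimates follow. The third follows from $\langle e_i^*,z_i\rangle\le\|x\|-\|x-z_i\|$, and the fourth from the continuity of $m$ at $s$. ∎

The paper is organized as follows. In Section 2 we compute $c_X(1)$ for every $X$. In Section 3 we compute the smallest possible value of $c_X(r)$ for every $r$. Section 4 is devoted to the proximal point algorithm.

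## 2 The optimal constant on the ball of subregularity

We start with the case in which no loss of radius is allowed.

**Theorem 2.1.** *For every Banach space $X$ with $\dim X\ge2$,*
$$c_X(1)=\frac1{2k(X)}.$$
*The constant cannot be improved even for convex piecewise quadratic functions with Lipschitz derivative.*

*Proof.* Write $k=k(X)$, and assume first (1.1) and (1.2). Let $F$ be the sum of $f$ and the indicator function of $\mathbb B$. Since $0\in\operatorname{dom}f\cap\operatorname{int}\mathbb B$, the sum rule applies. Thus every $z^*\in\partial F(z)$ has the form
$$z^*=y^*+\mu u^*,\qquad y^*\in\partial f(z),\quad\mu\ge0,$$
where either $\mu=0$ or $(z,u^*)$ is a norming pair. As $\langle y^*,z\rangle\ge f(z)\ge0$, in both cases
$$0\le\mu\le\langle z^*,z\rangle-f(z).\tag{2.1}$$

If $\mu>0$, then (2.1) places $y^*$ on the segment joining $z^*$ and $z^*-\langle z^*,z\rangle u^*$. The latter functional is $x\mapsto\langle z^*,x-\langle u^*,x\rangle z\rangle$, so its norm is at most $k\|z^*\|$. Hence, in both cases,
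$$d(z,S)\le\|y^*\|\le k\|z^*\|.$$
Now fix $x\in\mathbb B\cap\operatorname{dom}f$ and put $d=d(x,S)$. Lemma 1.3 yields $-k\,m'(s)\ge d-s$ for almost every $s>0$. Since $m\ge0$, integration over $(0,d)$ gives $f(x)=m(0)\ge d^2/(2k)$.

For the opposite inequality, let $0<K<k$. Choose a norming pair $(u,u^*)$ and $z\in X$ with
$$\|z-\langle u^*,z\rangle u\|>K\|z\|.\tag{2.2}$$
We may assume that the norm of the plane $Y=\operatorname{span}\{u,z\}$ is differentiable at $u$. Indeed, $u^*|_Y$ is a convex combination of limits of gradients of this norm at points tending to $u$ [16, Th. 25.6]. The left side of (2.2) is convex in $u^*$ and continuous in $(u,u^*)$. So (2.2) also holds for some unit vector of differentiability and its gradient, which we extend to $X$ by the Hahn–Banach theorem.

Take a norming pair $(v,v^*)$ with $v$ a multiple of $z-\langle u^*,z\rangle u$, choosing the sign so that $\mu:=\langle v^*,u\rangle\ge0$. Put $w^*=v^*-\mu u^*$. Then
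$$\langle u^*,v\rangle=0,\qquad\langle w^*,u\rangle=0,\qquad\langle w^*,v\rangle=1.$$
Thus $|\langle w^*,z\rangle|$ equals the left side of (2.2), and $\|w^*\|>K$. Define
$$f(x)=\frac1{2K}\langle w^*,x\rangle_+^2+\frac12\big(\langle u^*,x\rangle-1\big)_+^2 .$$
Its set of minimizers is $S=\{w^*\le0,\ u^*\le1\}$, which contains $0$. For $x\in\mathbb B$ we have $x-\langle w^*,x\rangle_+v\in S$, whence
$$d(x,S)\le\langle w^*,x\rangle_+\le\|\nabla f(x)\|.$$
So (1.1) and (1.2) hold.

By differentiability, $\|u+tv\|=1+o(t)$ as $t\downarrow0$. The unit vectors $x_t=(u+tv)/\|u+tv\|$ therefore satisfy $x_t=u+tv+o(t)$. On $S$ we have $v^*=w^*+\mu u^*\le\mu$, so
$$d(x_t,S)\ge\langle v^*,x_t\rangle-\mu=t+o(t),\qquad f(x_t)=\frac{t^2+o(t^2)}{2K}.$$
Hence $c_X(1)\le1/(2K)$, and it remains to let $K\uparrow k$. ∎

Recall that $X$ is *uniformly non-square* if $\sup_{x,y\in\mathbb B}\min\{\|x+y\|,\|x-y\|\}<2$.

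**Corollary 2.2.** *If $\dim X\ge2$, then $1/4\le c_X(1)\le1/2$. Moreover:*

1. *$c_X(1)=1/4$ if and only if $X$ is not uniformly non-square.*
2. *When $\dim X\ge3$, $c_X(1)=1/2$ if and only if $X$ is a Hilbert space.*
3. *For $X=L^p[0,1]$, with $1<p<\infty$ and $1/p+1/q=1$,*
$$\frac1{2c_X(1)}=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.$$

*Proof.* Combine Theorem 2.1 with three known facts. One has $k(X)<2$ exactly for uniformly non-square spaces [18]. In dimension at least three, $k(X)=1$ exactly for Hilbert spaces [7]. Finally, $k(L^p[0,1])$ is the displayed maximum [10]. ∎

**Remark 2.3.** Nonreflexive spaces are never uniformly non-square [11]. In all of them, the constant $1/(4\kappa)$ of [3] is therefore both valid and optimal on the whole ball.

## 3 The optimal constant on smaller balls

The next estimate will also be needed in Section 4. For $y=\bar x$ and $y^*=0$ it gives $c_X(r)=1/2$ for $r\le1/2$, which is essentially known (cf. [4, 8]).

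**Proposition 3.1.** *Assume (1.1) with $\bar y^*=0$ and $\kappa=1$. For all $x\in\mathbb B_{a/2}(\bar x)$, $y\in X$ and $y^*\in\partial f(y)$,*
$$f(x)\ge f(y)+\langle y^*,x-y\rangle+\tfrac12\big(d(x,S)-\|y^*\|\big)_+^2.$$

*Proof.* We may assume that $f(x)<\infty$ and $b:=d(x,S)-\|y^*\|>0$. Apply Lemma 1.3 to $F=f-y^*$, which is minimized at $y$. For $s<b\le a/2$, the points $z_i$ eventually lie in $\mathbb B_a(\bar x)$, so $\|z_i^*\|\ge d(z_i,S)-\|y^*\|$. Hence $-m'(s)\ge b-s$ almost everywhere on $(0,b)$, and we integrate. ∎

Beyond half the radius the constant deteriorates. For $1/2<r\le1$, put
$$\Phi_r(t)=\frac{t^2}2+t+2r\log\Big(1-\frac t{2r}\Big),\qquad\gamma(r)=\frac12-\sup_{0<t\le2r-1}\frac{\Phi_r(t)}{(t+1-r)^2}.$$
Since $\Phi_r(t)=(\frac12-\frac1{4r})t^2+O(t^3)$ as $t\to0$, we have $\gamma(r)<1/2$.

**Theorem 3.2.** *Let $1/2<r\le1$. Then $c_X(r)\ge\gamma(r)$ for every Banach space $X$, with equality for $\mathbb R^2$ with the maximum norm.*

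*Proof.* Assume (1.1) and (1.2), and let $F$ be as in the proof of Theorem 2.1. Fix $x\in\operatorname{dom}f$ with $\|x\|\le r$, put $d=d(x,S)\le r$, and apply Lemma 1.3.

For $s<1-r$, the points $z_i$ are eventually interior to $\mathbb B$, so $-m'(s)\ge d-s$ almost everywhere. If $d\le1-r$, this gives $f(x)\ge d^2/2$.

Suppose then that $t:=d+r-1>0$. By (2.1),
$$d(z_i,S)\le\|z_i^*\|+\langle z_i^*,z_i\rangle-f(z_i).$$
In the limit, $d-s\le-(1+r-s)m'(s)-m(s)$. Equivalently,
$$-\Big(\frac{m(s)}{1+r-s}\Big)'\ge\frac{d-s}{(1+r-s)^2}\quad\text{for almost every }s\in(0,d).$$
Integrating over $(1-r,d)$, we obtain
$$m(1-r)\ge2r\int_0^t\frac{w\,dw}{(2r-t+w)^2}=\frac{t^2}2-\Phi_r(t).\tag{3.1}$$
Therefore
$$f(x)\ge\tfrac12(d^2-t^2)+m(1-r)\ge\tfrac12d^2-\Phi_r(t)\ge\gamma(r)d^2.$$

To prove optimality, fix $0<t\le2r-1$ and put $d=t+1-r$ and $b=r-d$. In the plane with the maximum norm, consider the 1-Lipschitz path
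$$z(s)=(\min\{r+s,1\},\,r-s),\qquad0\le s\le d.$$
The segments $[0,z(s)]$ fill the polygon
$$D=\{(\xi,\eta): b\xi\le\eta\le\xi,\ \xi\le1,\ \xi+\eta\le2r\}.$$
The slope $p(s)$ of $[0,z(s)]$ decreases strictly from $1$ to $b$. Hence $N(p(s))=d-s$ defines an increasing Lipschitz function $N$ on $[b,1]$ with $N(b)=0$. Set
$$\varphi(p)=(1+p)\int_b^p\frac{N(q)}{(1+q)^2}\,dq.$$
Then $(1+p)\varphi'-\varphi=N$ and $(1+p)\varphi''=N'\ge0$ almost everywhere, so $\varphi$ is convex.

Let $f(\xi,\eta)=\xi\varphi(\eta/\xi)$ on $D$, with $f(0)=0$, and let $f=\infty$ elsewhere. This function is convex and lower semicontinuous, and its set of minimizers is $S=[0,z(d)]$.

Take $x\in D\setminus S$ with $\|x\|<1$, and write $x=\theta z(s)$ with $0<\theta\le1$. The direction $(1,-1)$ is feasible for $D$ at $x$, and the derivative of $f$ in this direction is $-N(p(s))$. Hence
$$d(0,\partial f(x))\ge d-s\ge\|\theta z(s)-\theta z(d)\|\ge d(x,S).$$
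Thus (1.1) holds at the origin with $\kappa=1$ and any $a<1$.

The point $z(0)$ has norm $r$, and its distance to $S$ is $r-b=d$. Since $N(q)=q-b$ on $[b,2r-1]$, the value $f(z(1-r))=\varphi(2r-1)$ equals the right side of (3.1). Along the first part of the path, $f(z(s))$ has derivative $-(d-s)$. Consequently,
$$f(z(0))=\tfrac12d^2-\Phi_r(t).$$
Testing the growth condition at $az(0)$ and letting $a\uparrow1$ completes the proof. ∎

**Remark 3.3.** The constant $1/(2\kappa)$ is thus valid on $\mathbb B_{ra}(\bar x)$ in all Banach spaces if and only if $r\le1/2$. For the radius used in [3], a numerical evaluation gives $\gamma(2/3)\approx0.487$.

## 4 Consequences for the proximal point algorithm

Given $f\in\Gamma(X)$ and $\lambda>0$, call $(x_n)$ a *proximal sequence* if
$$x_n\in\operatorname*{argmin}_z\Big\{f(z)+\frac\lambda2\|z-x_{n-1}\|^2\Big\}\quad\text{for all }n\ge1.$$
Equivalently, there are $y_n^*\in\partial f(x_n)\cap\lambda J(x_{n-1}-x_n)$. Such sequences exist from every starting point when $X$ is reflexive. In general, our statements concern those that exist.

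Put $\tau=1/(\lambda\kappa)$. The two results quoted in [3, Sect. 4.1] are linear convergence under strong subregularity when $\tau>2$ [1], and Leventhal's factor $(1+\tau^2)^{-1/2}$ for maximally monotone operators in Hilbert spaces [13]. For convex functions, the usual descent argument (cf. [6, 14]) contracts the optimality gap by $(1+\tau)^{-1}$, which gives the factor $(1+\tau)^{-1/2}$ for the iterates.

Let $\rho(\tau)\in(0,1)$ be the root of $\rho^3+(1+2\tau)\rho=2$, so that
$$\tau=\frac1\rho-\frac{1+\rho^2}2.\tag{4.1}$$
This number is smaller than both of the factors above. It satisfies $1-\rho(\tau)\sim\tau/2$ as $\tau\downarrow0$, and $\rho(\tau)\sim1/\tau$ as $\tau\to\infty$.

### 4.1 A linear rate in every Banach space

**Theorem 4.1.** *Let $f\in\Gamma(X)$, and let $\partial f$ be metrically subregular at $\bar x$ for $0$ with constant $\kappa$. Let $\lambda>0$ and $\tau=1/(\lambda\kappa)$. There is $C>0$ such that every proximal sequence starting close enough to $\bar x$ converges to a minimizer $x_\infty$ of $f$, and*
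$$\|x_n-x_\infty\|\le C\rho(\tau)^n\|x_0-\bar x\|\quad\text{for all }n.$$

*Proof.* We may assume $\kappa=1$ and $\min f=0$. Write $f_n=f(x_n)$, $G_n=\|y_n^*\|$, $d_n=d(x_n,S)$, $\rho=\rho(\tau)$ and $R=1/\rho$. Then
$$\|x_{n-1}-x_n\|=\tau G_n,\qquad\langle y_n^*,x_{n-1}-x_n\rangle=\tau G_n^2.$$
Applying the subgradient inequality at $x_i$ and at the points of $S$ gives
$$f_j+\langle y_j^*,x_i-x_j\rangle\le\min\{f_i,\,G_jd_i\}\qquad(i\ge0,\ j\ge1).\tag{4.2}$$
In particular, $E_n:=f_n+\tau G_n^2\le G_nd_{n-1}$.

Suppose that $n\ge2$ and $x_{n-1}\in\mathbb B_{a/2}(\bar x)$. By Proposition 3.1,
$$\begin{aligned}f_{n-1}&\ge E_n+\tfrac12(d_{n-1}-G_n)_+^2\\&\ge E_n+(R-1)G_n(d_{n-1}-G_n)-\tfrac12(R-1)^2G_n^2\\&\ge RE_n-\tfrac12(R^2-1)G_n^2.\end{aligned}$$
By (1.1),
$$G_{n-1}^2\ge d_{n-1}^2\ge2RG_nd_{n-1}-R^2G_n^2\ge2RE_n-R^2G_n^2.$$
Put $V_n=f_n+\frac12(R-1)G_n^2$. Adding $\frac12(R-1)$ times the second estimate to the first and using (4.1), we obtain
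$$V_{n-1}\ge R^2\Big[f_n+\Big(\tau-\frac{1-\rho^2}2-\frac{R-1}2\Big)G_n^2\Big]=R^2V_n.$$

Comparing $x_1$ with $\bar x$ in the first subproblem shows that $V_1\le C_1\|x_0-\bar x\|^2$, with $C_1$ depending only on $\tau$. Hence $\|x_n-x_{n-1}\|\le C_2\rho^n\|x_0-\bar x\|$ as long as the previous iterates lie in $\mathbb B_{a/2}(\bar x)$. By induction, they all do when $x_0$ is close enough to $\bar x$. The conclusion follows, since $f_n\to0$ and $f$ is lower semicontinuous. ∎

### 4.2 The spaces in which the rate is optimal

Let $\rho_X(\tau)$ be the supremum of $\limsup_n\|x_n-\bar x\|^{1/n}$ over all $f\in\Gamma(X)$, all $\lambda,\kappa$ with $\lambda\kappa=1/\tau$, and all proximal sequences converging to a point $\bar x$ at which $\partial f$ is metrically subregular for $0$ with constant $\kappa$. By Theorem 4.1, $\rho_X(\tau)\le\rho(\tau)$. Since $\kappa$ may always be enlarged, $\rho_X$ is nonincreasing.

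We use two characterizations of superreflexivity; see [11, 12] and [15, Ch. 11]. First, $X$ is superreflexive if and only if its ultrapowers are reflexive. Second, $X$ is not superreflexive if and only if, for all $K\in\mathbb N$ and $\delta>0$, there are $u_1,\dots,u_K\in\mathbb B$ with
$$\Big\|\sum_{j\ge k}u_j-\sum_{j<k}u_j\Big\|>K-\delta\qquad(1\le k\le K).\tag{4.3}$$

**Theorem 4.2.**

1. *If $X$ is not superreflexive, then $\rho_X(\tau)=\rho(\tau)$ for every $\tau>0$. The supremum is approached by functions with finite-dimensional domain and strongly subregular subdifferential.*
2. *If $X$ is superreflexive, then $\liminf_{\tau\downarrow0}(1-\rho_X(\tau))/\tau>1/2$. In particular, $\rho_X(\tau)<\rho(\tau)$ for all small $\tau$.*

*Proof of 1.* As in performance estimation [17], we prescribe the iterates and subgradients first and then interpolate a convex function. Here the interpolation is done along a curve, which enforces subregularity at every point. Fix $\tau>0$ and $\rho=\rho(\tau)$. Constants in $O(\cdot)$ depend only on $\rho$.

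**Step 1: a model.** Put $t_n=\frac12(1+\rho^2)\rho^{2n}$ for $n\ge0$, and $I_n=(t_n,t_{n-1}]$ for $n\ge1$. For $t\in I_n$, define
$$p(t)=\max\big\{\rho^n,\sqrt{2t-\rho^{2n}}\big\}\in[\rho^n,\rho^{n-1}],$$
$$\omega(t)=\big(\rho^{-1},\dots,\rho^{-(n-1)},1/p(t),0,0,\dots\big)\in\ell^1.$$
Splitting $I_n$ at $\rho^{2n}$ and using (4.1), we find
$$\int_{I_n}\frac{dt}{p(t)}=\frac{1-\rho^2}2\rho^n+\rho^{n-1}-\rho^n=\tau\rho^n.\tag{4.4}$$
Consequently, for $t\in I_n$, the coordinates of $\zeta(t)=\int_0^t\omega$ are
$$\zeta_j(t)=t\rho^{-j}\ \ (j<n),\qquad\zeta_n(t)=\min\{t\rho^{-n},p(t)\},\qquad\zeta_j(t)=\rho^{j-1}\ \ (j>n).$$
Call a nonnegative sequence *unimodal* if it is first nondecreasing and then nonincreasing. Both $\omega(t)$ and $\zeta(t)$ are unimodal, with maxima $1/p(t)$ and $p(t)$ respectively.

Fix $0<\eta<1/3$. For $t\in I_n$, let $\tilde\omega(t)$ be obtained from $\omega(t)$ by multiplying the coordinates $j<n$ by $1+3\eta$. The ratio of $|I_n|\rho^{1-n}$ to the integral (4.4) is less than one and does not depend on $n$. So, for small $\eta$, each sequence $\int_{I_n}\tilde\omega$ is unimodal, with maximum $\tau\rho^n$ at the $n$th coordinate.

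**Step 2: transfer to $X$.** Let $N\in\mathbb N$ and $0<\varepsilon<\eta^2$, to be specified in Step 3. Take $K>N$, $\delta>0$ and vectors as in (4.3), and let $Y$ be their span. Let $\psi_k\in Y^*$ be a unit functional norming the $k$th sum in (4.3).

Extend both families to all integer indices by $u_{j+K}=-u_j$ and $\psi_{k+K}=-\psi_k$. Then $\langle\psi_k,u_j\rangle$ is within $\delta$ of $1$ for $k\le j<k+K$, and within $\delta$ of $-1$ for $k-K\le j<k$. The vectors $e_j=\frac12(u_j-u_{j-1})$ therefore satisfy
$$|\langle\psi_k,e_k\rangle-1|\le\delta,\qquad|\langle\psi_k,e_j\rangle|\le\delta\quad(0<|j-k|<K).$$

Define $T:\ell^1\to Y$ by $T\alpha=\sum_j\alpha_je_j$. By telescoping, $T$ maps the indicator of each finite interval into $\mathbb B$. Decomposing a sequence into its level sets, we get
$$\|T\alpha\|\le\max_j\alpha_j\quad\text{for unimodal }\alpha\in\ell^1.\tag{4.5}$$
If $t\in I_m$ and $|m-n|\le N$, then
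$$|\langle\psi_n,T\tilde\omega(t)\rangle-\tilde\omega_n(t)|\le\delta\|\tilde\omega(t)\|_1+\sum_{j\le n-K}\tilde\omega_j(t)=O(\delta\rho^{-N}+\rho^K)\rho^{-n}.$$
Choose $K$ and $\delta$ so that this is at most $\varepsilon\rho^{-n}$. The vectors $b_n=\int_{I_n}T\tilde\omega$ then satisfy
$$\|b_n\|\le\tau\rho^n,\qquad\langle\psi_n,b_n\rangle\ge(1-O(\varepsilon))\tau\rho^n.$$

By the Bishop–Phelps–Bollobás theorem [5], two elements of the unit balls whose pairing is at least $1-\theta$ lie within $O(\sqrt\theta)$ of a norming pair. So there are norming pairs $(v_n,v_n^*)$ in $Y\times Y^*$ with
$$\|v_n^*-\psi_n\|=O(\sqrt\varepsilon),\qquad\|\tau\rho^nv_n-b_n\|=O(\sqrt\varepsilon\rho^n).$$
Define
$$w(t)=T\tilde\omega(t)+\frac{\tau\rho^nv_n-b_n}{|I_n|}\quad(t\in I_n),\qquad\xi(t)=\int_0^tw,$$
$$x_n=\xi(t_n),\qquad y_n^*=(1-\eta)\rho^nv_n^*,\qquad\lambda=(1-\eta)/\tau.$$
Then $x_{n-1}-x_n=\tau\rho^nv_n$ and $y_n^*\in\lambda J(x_{n-1}-x_n)$.

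On $I_n$ we have $\|w-T\omega\|=O(\eta\rho^{-n})$, and hence $\|\xi-T\zeta\|=O(\eta\rho^n)$. By (4.5) and Step 1,
$$\|w(t)\|\,\|\xi(t)\|\le\kappa:=1+O(\eta),\qquad\|w(t)\|\le M\rho^{-n}\quad(t\in I_n),\tag{4.6}$$
where $M$ depends only on $\rho$.

**Step 3: the function $q_n(t)=\langle y_n^*,\xi(t)\rangle-t$ attains its maximum over $[0,t_0]$ at $t_n$.** Choose $N$ so large that
$$M\rho^N\le1,\qquad\sum_{m>n+N}(1+M\rho^{n-m})|I_m|\le\eta|I_{n+1}|.$$
By scaling, these conditions do not depend on $n$. For $t\in I_m$ with $|m-n|\le N$, Step 2 gives
$$\langle y_n^*,w(t)\rangle=(1-\eta)\rho^n\tilde\omega_n(t)+O(\sqrt\varepsilon\rho^{-N}).$$
Here $\rho^n\tilde\omega_n(t)$ is at most $1$ if $m\le n$, and equals $1+3\eta$ if $m>n$. Since $(1-\eta)(1+3\eta)>1+\eta$, we can choose $\varepsilon$ so small that $q_n'\le0$ on $I_m$ for $n-N\le m\le n$, and $q_n'\ge\eta$ on $I_m$ for $n<m\le n+N$.

For $m<n-N$, (4.6) gives $q_n'\le M\rho^N-1\le0$ on $I_m$. Thus $q_n$ is nonincreasing on $[t_n,t_0]$. It increases on $[t_{n+N},t_n]$ by at least $\eta|I_{n+1}|$, while its total variation on $[0,t_{n+N}]$ is at most $\eta|I_{n+1}|$. This proves the claim.

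**Step 4: the function.** Let
$$h(y^*)=\max_{0\le t\le t_0}\{\langle y^*,\xi(t)\rangle-t\}\qquad(y^*\in Y^*),$$
and let $f=h^*\in\Gamma(Y)$. The set $(\partial f)^{-1}(y^*)=\partial h(y^*)$ is the convex hull of the points $\xi(t)$ at which the maximum is attained.

At a maximizer $t>0$ the left derivative is nonnegative, that is, $\langle y^*,w(t)\rangle\ge1$. By (4.6), $\|\xi(t)\|\le\kappa\|y^*\|$. This also holds for $t=0$. Hence $0\in\partial f(0)$, and
$$\|x\|\le\kappa\|y^*\|\quad\text{whenever }y^*\in\partial f(x).$$
By Step 3, $y_n^*\in\partial f(x_n)$. So $(x_n)$ is a proximal sequence converging to $0$, and $\|x_{n-1}-x_n\|=\tau\rho^n$ gives $\limsup\|x_n\|^{1/n}=\rho$.

Extending $f$ by $\infty$ outside $Y$ preserves both the proximal sequence and the strong subregularity estimate. Since $1/(\lambda\kappa)\to\tau$ as $\eta\downarrow0$, we obtain $\rho_X(\tau')\ge\rho(\tau)$ for all $\tau'<\tau$. The continuity of $\rho(\cdot)$ finishes the proof. ∎

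*Proof of 2.* Suppose the conclusion fails. Then there are $\tau_k\downarrow0$ and $\varepsilon_k\downarrow0$ such that, for each $k$, some proximal sequence admissible for $\rho_X(\tau_k)$ satisfies
$$\limsup_n\|x_n-\bar x\|^{1/n}>e^{-(1/2+\varepsilon_k)\tau_k}.$$
We normalize as in Theorem 4.1 and keep its notation, omitting $k$ where possible.

Monotonicity of $\partial f$ shows that $(G_n)$ is nonincreasing. For large $n$, (1.1) and (4.2) give $d_n\le G_n$, $f_n\le G_n^2$ and
$$f_{n-1}\ge f_n+\tau G_n^2\ge(1+\tau)f_n.\tag{4.7}$$
Since $\|x_{n-1}-x_n\|^2\le\tau f_{n-1}$, we have $\limsup f_n^{1/n}>e^{-(1+2\varepsilon)\tau}$. With $L=\lceil1/\tau\rceil$, we can therefore fix an index $n$, beyond which the preceding estimates hold, such that
$$f_{n+L}>e^{-(1+2\varepsilon)\tau L}f_n.\tag{4.8}$$
For $s\in[0,1]$ and $j=n+\lfloor s/\tau\rfloor$, put
$$\varphi_k(s)=\frac{f_j}{f_n},\qquad\xi_k(s)=\frac{x_j-x_n}{\sqrt{f_n}},\qquad\xi_k^*(s)=\frac{y_j^*}{\sqrt{f_n}}.$$

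By (4.7) and (4.8), $\varphi_k(s)\to e^{-s}$ as $k\to\infty$. By (4.7) and the Cauchy–Schwarz inequality, $\|\xi_k(s)\|^2\le\tau L$. For $0<t<s\le1$, the monotonicity of $(G_n)$ yields
$$(s-t-\tau)\|\xi_k^*(s)\|^2\le\varphi_k(t)-\varphi_k(s),\qquad\|\xi_k(s)-\xi_k(t)\|\le(s-t+\tau)\|\xi_k^*(t)\|.$$
Letting $k\to\infty$ and then $t\uparrow s$ in the first inequality gives $\limsup_k\|\xi_k^*(s)\|\le e^{-s/2}$.

In an ultrapower of $X$ along a free ultrafilter on $\mathbb N$, the curves $\xi_k$ thus define a 1-Lipschitz curve $\xi$ on $(0,1)$, and the $\xi_k^*(s)$ define bounded functionals $\xi^*(s)$. From (4.2) and $d_i\le G_i$,
$$\langle\xi^*(s),\xi(t)-\xi(s)\rangle\le\min\{e^{-t},e^{-(s+t)/2}\}-e^{-s}\qquad(0<s,t<1).$$
The ultrapower is reflexive, so the Lipschitz curve $\xi$ is differentiable at some $s\in(0,1)$. Both upper bounds are attained at $t=s$. Differentiating there shows that $\langle\xi^*(s),\xi'(s)\rangle$ equals both $-e^{-s}$ and $-\frac12e^{-s}$, a contradiction. ∎

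**Remark 4.3.** Part 1 covers reflexive strictly convex spaces that are not superreflexive. There each proximal step exists and is unique, so the slow rate is not caused by a bad choice among several minimizers. We do not determine $\rho_X(\tau)$ for superreflexive spaces.
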